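# Spectral Templates Almost Always Leave a Single Feasible Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network topology inference from spectral templates seeks a zero-diagonal matrix with prescribed eigenvectors $V$. Segarra, Marques, Mateos and Ribeiro showed that the solution is unique up to scale when $V\circ V$ has rank $N-1$, and observed that random graphs typically meet this condition. Coutinho, Godsil, Guo and Zhan made the same observation about the average mixing matrix of a quantum walk. We prove that the condition holds for almost all graphs on $N$ nodes. The eigenvectors therefore identify almost every unweighted graph among all real-weighted graphs without self-loops. No sparsity, sign, boundedness or integrality prior is needed, and recovery amounts to computing one null vector. The proof counts solutions modulo powers of two. Its main step is an equidistribution estimate for closed-walk counts with error $2^{-\Omega(N^{1.1})}$.

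## I. Introduction

Signals generated by diffusion on a network have a covariance matrix that shares its eigenvectors with the graph-shift operator. An unknown filter hides the eigenvalues. Segarra, Marques, Mateos and Ribeiro [1] proposed to infer the network from these eigenvectors, or *spectral templates*, by optimizing over all admissible shifts that they diagonalize.

This paper asks how many such shifts there typically are. For adjacency matrices, [1, Prop. 1] shows that there is only one when $\operatorname{rank}(V\circ V)=N-1$. The experiments in [1] indicate that this is the usual situation for Erdős–Rényi graphs of intermediate density, and recovery guarantees for random ensembles are left open there. We prove that the rank condition holds for almost all graphs.

The closest earlier theorem is due to De Castro, Espinasse and Rochet [2]. They show that an Erdős–Rényi support above the connectivity threshold is identifiable for Lebesgue-almost every choice of weights. This leaves out any specific choice, including unit weights. Pasdeloup et al. [3] describe the polytope of admissible diffusion matrices, and Liu, Zhu and So [4] study finite-sample formulations. In the theory of quantum walks, Coutinho, Godsil, Guo and Zhan [5, Sec. 5] report numerical evidence that the average mixing matrix of most graphs with simple spectrum has rank $N-1$. This is the same condition. Almost all graphs are known to have simple spectrum [6], to be controllable [7], and to be determined by their generalized spectrum [8]. None of these properties controls linear relations among the *squares* of the eigenvectors. We know of no earlier proof of the rank condition even for a positive fraction of graphs.

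Several tools come from earlier work. The structure of walks modulo 2 goes back to Wang [9], and their sequential exposure appears in [8]. Proposition 1 follows the character method of Wood [10], also used in [8]. We use differencing of nonclassical polynomials [11], analytic and geometric rank [12]–[14], and Behrend's construction in its form for cycles [15], [16]. The new elements are the counting scheme of Section VII and the two estimates on which it rests, Propositions 2 and 3.

Section II formulates the problem and Section III states the results. Section IV describes the matrices that commute with a random adjacency matrix. Section V counts solutions modulo 4, Section VI proves the equidistribution estimate, and Section VII completes the proof.

*Notation:* A matrix is *hollow* if it is symmetric with zero diagonal. The symbol $\circ$ is the entrywise product, $\mathbf 1$ is the all-one vector, and $D_c$ is the diagonal matrix with diagonal $c$. A bar denotes reduction modulo 2, $\mathbb Z_2$ is the ring of 2-adic integers, and $\mathrm e(x)=\exp(2\pi i x)$. Asymptotic notation refers to $N\to\infty$. Implied constants may depend on the fixed parameters $b_0,s,\ell$ introduced below.

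## II. Problem Statement

Let $A$ be the adjacency matrix of an undirected graph, and let $V$ be an orthogonal matrix of its eigenvectors. The estimator of [1] is

$$
\min_{S,\lambda} f(S,\lambda)\quad\text{s. to}\quad S=VD_\lambda V^T,\quad S_{ii}=0,\quad S_{ij}\ge0,\quad \textstyle\sum_j S_{j1}=1, \tag{1}
$$

where $f$ is a cost such as $\|S\|_0$ or $\|S\|_1$. The diagonal of $VD_\lambda V^T$ is $(V\circ V)\lambda$. If $A$ has simple spectrum, the null space of $V\circ V$ therefore parametrizes the hollow matrices that commute with $A$. One of them is $A$ itself.

**Problem 1.** For a typical graph, is every real hollow matrix that commutes with $A$ a multiple of $A$?

**Remark 1 (Exceptions).** Many graphs fail this property. A regular graph commutes with $\mathbf 1\mathbf 1^T-I$, and all odd powers of a bipartite adjacency matrix are hollow [5]. Moreover, once $A$ is factored out, the system $(V\circ V)\lambda=0$ has $N$ equations in $N-1$ unknowns, so only one equation is to spare.

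## III. The Feasible Set of a Random Graph

The main result covers the uniform random graph $G(N,1/2)$ and a class of weighted graphs.

**Theorem 1.** *Let $A$ be a random hollow $N\times N$ matrix whose entries above the diagonal are independent integers, each odd with probability $1/2$. With probability $1-o(1)$, uniformly over the entry distributions, every real hollow matrix commuting with $A$ is a scalar multiple of $A$.*

The proof occupies Sections IV–VII. Its consequences for topology inference are as follows.

**Theorem 2.** *With probability $1-o(1)$, the graph $G(N,1/2)$ has the following properties.*

*a) The matrix $V\circ V$ and the average mixing matrix have rank $N-1$.*

*b) The only feasible shift in (1) is $A/\sum_jA_{j1}$. Hence (1) recovers the graph for every cost $f$.*

*c) Suppose that i.i.d. zero-mean signals have a covariance with eigenvectors $V$ and distinct eigenvalues. Let $\hat V$ collect the eigenvectors of the sample covariance, and let $\hat\lambda$ be a right singular vector of $\hat V\circ\hat V$ for the smallest singular value. Divide $\hat VD_{\hat\lambda}\hat V^T$ by an entry of largest modulus and round. Almost surely, the result is $A$ for all sufficiently large sample sizes.*

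*Proof:* With probability $1-o(1)$, the spectrum is simple [6] and node 1 is not isolated. Theorem 1 then says that the null space of $V\circ V$ is spanned by the eigenvalue vector of $A$. This gives b). It also gives a), because for simple spectrum the average mixing matrix is $(V\circ V)(V\circ V)^T$. In c), $\hat V\circ\hat V$ converges almost surely to $V\circ V$, up to column order. Zero is a simple singular value of the limit, so the line spanned by $\hat\lambda$ converges to the null space. The normalized estimate therefore converges to $A$. ∎

To prove Theorem 1, we count hollow matrices that commute with $A$ modulo $2^\ell$. Two independent exact solutions force this count to grow by a factor of 4 with each increase of $\ell$. We show that, after suitable restrictions, its expectation eventually grows by a factor of at most 2.

Throughout, we generate each entry by drawing an even value, an odd value and a fair bit that selects between them. We condition on the two values. Then $A$ is an entrywise function of $\bar A$, which is a uniform hollow matrix over $\mathbb F_2$. No estimate depends on the values drawn.

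## IV. Structure of the Commuting Matrices

For symmetric $Z$ over $\mathbb F_2$,

$$
y^TZy=\operatorname{diag}(Z)\cdot y,\qquad \operatorname{diag}(PZP^T)=P\operatorname{diag}(Z),\qquad \operatorname{diag}(Z)\in\operatorname{Im}Z. \tag{2}
$$

The orthogonal group $O_N(\mathbb F_2)$ fixes $\mathbf 1$, and conjugation by it preserves the law of $\bar A$. An isometry between subspaces containing $\mathbf 1$ extends to an element of this group if it fixes $\mathbf 1$. This is Witt's theorem, applied to the symplectic space $\mathbf 1^\perp$ for odd $N$ and to the symplectic form $y\cdot y'+(\mathbf 1\cdot y)(\mathbf 1\cdot y')$ for even $N$.

A *frame* is a tuple $y_1,\dots,y_t$ such that $y_i\cdot y_j=0$ for all $i,j$ and $\mathbf 1,y_1,\dots,y_t$ are independent. The group is transitive on frames of a given length. It is also transitive on vectors other than $0,\mathbf 1$ with a given weight parity.

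A vector is *balanced* if its weight lies in $[N/20,19N/20]$. For large $N$, at most $2^{0.29N}$ vectors are unbalanced.

### A. Walks modulo two

Let $w_j=\bar A^j\mathbf 1$, let $\mathcal K$ be their span, and let $\mu$ be the minimal polynomial of $\bar A$ on $\mathcal K$. Put $m=\deg\mu$. Let $\gamma$ be the product of the irreducible factors of $\mu$ that are simple and have degree greater than $N-2m+2$. Define

$$
g=\deg\gamma,\qquad b=N-2g,\qquad \mathcal W=(\mu/\gamma)(\bar A)\,\mathcal K .
$$

Call $\mu$ *regular* if $\gamma$ has at most $\log^2N$ irreducible factors, at least two of them with degree in $[N^{0.6},N^{0.65}]$ and at least $\sqrt{\log N}$ of them with degree in $[N^{0.8},N^{0.9}]$. Let $\mathcal G$ be the event that all vectors of $\mathcal W^\perp\setminus\{0,\mathbf 1\}$ are balanced.

**Lemma 1.**

*a) We have $\mathcal W\perp\mathcal K$. The characteristic polynomial of $\bar A$ is $\gamma^2$ times a polynomial coprime to $\gamma$, and $\bar A$ is cyclic on $\ker\gamma(\bar A)^2$.*

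*b) The integer $b$ is bounded in probability, and $\mu$ is regular with probability $1-o(1)$.*

*c) For fixed $b_0$, $\Pr(\mathcal G\mid\mu)=1-o(1)$ uniformly over $\mu$ with $b\le b_0$.*

*Proof:* a) By (2), $\mathbf 1^T\bar A^{2j+1}\mathbf 1=0$ and $\mathbf 1^T\bar A^{2j}\mathbf 1=\mathbf 1^T\bar A^j\mathbf 1$. Thus $w_i\cdot w_j=0$ unless $i=j=0$. The space $\mathcal K'=\bar A\mathcal K$ has dimension at least $m-1$ and is orthogonal to $\mathcal K$. It follows that $N-2m+2\ge1$, so $x\nmid\gamma$ and $\mathcal W\subset\mathcal K'$.

The characteristic polynomials on $\mathcal K'$ and on its dual $\mathbb F_2^N/\mathcal K'^\perp$ agree, and equal $\mu$ or $\mu/x$. The remaining quotient $\mathcal K'^\perp/\mathcal K'$ has dimension at most $N-2m+2$. This proves the factorization.

A root $\lambda$ of $\gamma$ thus has a two-dimensional generalized eigenspace over the algebraic closure. If $\bar A$ were scalar there, each $y$ in it would satisfy $\lambda(\mathbf 1\cdot y)^2=y^T\bar Ay=0$. Then $\mathbf 1$ would have no component in that space, contradicting $\mu(\lambda)=0$. This proves cyclicity.

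b) Given independent $w_0,\dots,w_j$, the vector $w_{j+1}$ is uniform on their orthogonal complement. Indeed, adding to $\bar A$ a hollow matrix that kills $w_0,\dots,w_{j-1}$ shifts $w_{j+1}$ by an arbitrary vector of that complement. Hence $\Pr(m=j)\le2^{2j-N}$, and $N-2m$ is bounded in probability. Given $m$, the polynomial $\mu$ is uniform monic for even $N$, and $\mu/x$ is uniform monic for odd $N$.

A fixed monic polynomial of degree $d$ divides a uniform monic polynomial of at least that degree with probability $2^{-d}$. There are asymptotically $2^d/d$ irreducibles of degree $d$. So, for fixed $t$, the factors that are repeated or have degree at most $t$ have bounded expected total degree. Therefore $b$ is bounded in probability.

The expected number of distinct factors is $O(\log N)$. For $m\ge N/3$, the number in either prescribed degree range has mean $\Theta(\log N)$ and variance at most its mean. Regularity follows.

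c) For $c\notin\{0,\mathbf 1\}$, invariance gives $\Pr(c\in\mathcal W^\perp\mid\mu)\le2^{N-g}/(2^{N-1}-2)$. Sum over unbalanced $c$. ∎

### B. Parametrization over the 2-adic integers

By Hensel's lemma, the factorization in Lemma 1a) splits $\mathbb Z_2^N$ into orthogonal $A$-invariant summands of ranks $2g$ and $b$. Let $\Pi$ be the projection onto the first. Lifting $\gamma$ to $\mathbb Z[x]$, we have

$$
\Pi\equiv I-\gamma(A)^M\pmod{2^j} \tag{3}
$$

for a sufficiently divisible even $M$ that depends only on $N$ and $j$.

Let $U$ be the $N\times b$ basis matrix of the second summand, normalized so that its lexicographically first invertible $b\times b$ submatrix is the identity. Define $\Lambda$ by $AU=U\Lambda$.

The first summand is cyclic by Nakayama's lemma. Hence the symmetric matrices commuting with $A$, over $\mathbb Z_2$ or modulo $2^j$, are uniquely parametrized as

$$
B=F(A)\Pi+UZU^T,\qquad \deg F<2g,\qquad Z=Z^T,\qquad \Lambda Z=Z\Lambda^T. \tag{4}
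$$

Let $\mathcal C$ be the space of hollow matrices over $\mathbb F_2$ that commute with $\bar A$. Write $\bar F=h_1^2+xh^2$. By (2),

$$
\operatorname{diag}\bar B=h_1(\bar A)\bar\Pi\mathbf 1+\bar U\operatorname{diag}\bar Z. \tag{5}
$$

As $h_1$ ranges over polynomials of degree less than $g$, the first term ranges bijectively over $\mathcal W$. Thus $\bar B\in\mathcal C$ exactly when $\bar F=xh^2$ and $\bar Z$ is hollow. In particular $|\mathcal C|\le2^{g+b^2}$. The subspace $\mathcal C_0=\{\bar Ah(\bar A)^2\bar\Pi\}$ has $2^g$ elements, all polynomials in $\bar A$.

The equation for $Z$ in (4) can have more approximate solutions than exact ones. To control this, consider the map $Z\mapsto\Lambda Z-Z\Lambda^T$ from symmetric to antisymmetric matrices. Let $\mathcal E_s$ be the event that it has a minor of order $\binom b2$ not divisible by $2^s$. This event depends only on $\Lambda$ modulo $2^s$.

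**Proposition 1.** *For fixed $b_0$,*
$$
\lim_{s\to\infty}\limsup_{N\to\infty}\Pr\big(\mathcal G\cap\{b\le b_0\}\setminus\mathcal E_s\big)=0.
$$

*Proof:* The cases $b\le1$ are trivial. Fix $b\ge2$ and $s$, and work modulo $2^s$. Call an $N\times b$ matrix $U_0$ *spread* if $\bar U_0y$ has weight at least $N/20$ for all $y\ne0$. On $\mathcal G$, the matrix $U$ is spread because $\operatorname{Im}\bar U\subset\mathcal W^\perp$.

For spread $U_0$, let $\mathcal D$ be the group of matrices $YU_0^T+U_0Y^T$. Changing basis so that $U_0=[I;0]$ gives $|\mathcal D|=2^{s(Nb-\binom b2)-b}$. The two possible values of each entry of $A$ differ by an odd number. Fourier inversion therefore gives, for every $Y_0$,

$$
\Pr(AU_0=Y_0)\le|\mathcal D|^{-1}\sum_{\Theta\in\mathcal D}\cos(\pi/2^s)^{\operatorname{wt}\Theta}, \tag{6}
$$

where $\operatorname{wt}$ counts nonzero entries above the diagonal.

Greedily choose $\Omega(N)$ disjoint sets of $b$ rows on which $U_0$ is invertible. For any two of them, $J$ and $J'$, a matrix $\Theta\in\mathcal D$ is determined by its off-diagonal entries in the columns $J\cup J'$. To see this, suppose those entries vanish. For $i\notin J$ choose $a_i$ supported on $J$ with $e_i-a_i\in\ker U_0^T$. The bilinear form $\Theta$ vanishes on $\ker U_0^T$, so $\Theta_{ii'}=-a_i^T\Theta a_{i'}$ for $i,i'\notin J$. Letting $i$ range over $J'$ and $i'$ over a third set gives $\Theta_{JJ}=0$, and then $\Theta=0$.

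Consequently, nonzero elements of $\mathcal D$ have weight $\Omega(N)$. An element of weight $w$ has $O(w/N)$ nonzero off-diagonal entries in the columns of some pair $J,J'$. So there are $N^{O(w/N)}$ elements of weight $w>0$, and the sum in (6) is $1+o(1)$.

For symmetric $G\in GL_b(\mathbb Z_2)$ and Haar-random symmetric $H$, let $\eta_s(G)$ be the probability that $G^{-1}H$ fails the minor condition. Diagonalizing $G$ by congruence over $\mathbb Q_2$ shows that $G^{-1}H$ has distinct eigenvalues for some $H$. Thus some minor is a nonzero polynomial in $H$, and $\eta_s(G)\downarrow0$. These functions are locally constant, so compactness gives $\eta_s:=\sup_G\eta_s(G)\to0$.

Now count pairs $(U_0,\Lambda_0)$ such that $U_0$ is spread, $G=U_0^TU_0$ is invertible, $AU_0=U_0\Lambda_0$, and $\Lambda_0$ fails the minor condition. The matrix $G\Lambda_0$ must be symmetric. So the expected count is at most
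$$
(1+o(1))\,2^{sNb}\,\eta_s2^{sb(b+1)/2}/|\mathcal D|=(1+o(1))\,\eta_s2^{sb^2+b}.
$$
On the event in the statement, changes of basis produce $|GL_b(\mathbb Z/2^s)|\ge2^{sb^2-2}$ such pairs. Its probability for this value of $b$ is therefore at most $2^{b+2}\eta_s+o(1)$. ∎

From now until the last step of Section VII, we condition on a regular $\mu$ with $b\le b_0$.

## V. Solutions Modulo Four

Fix two irreducible factors $\psi_1,\psi_2$ of $\gamma$ with degrees in $[N^{0.6},N^{0.65}]$. Call a polynomial over $\mathbb F_2$ *generic* if its remainders modulo $\psi_1$ and $\psi_2$ both have degree greater than $\sqrt N$. Call $\bar B\in\mathcal C$ generic if the polynomial $\bar F$ in (4) is generic. Since $h\mapsto xh^2$ permutes $\mathbb F_2[x]/(\gamma)$, only an $o(1)$ fraction of $\mathcal C$ is nongeneric. The elements $0$ and $\bar A$ are nongeneric.

Call $\bar B\in\mathcal C$ *liftable* if it is the reduction of a hollow integer matrix that commutes with $A$ modulo 4.

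**Proposition 2.** *For large $N$, the expected number of liftable elements of $\mathcal C\setminus\{0,\bar A\}$ is at most $2^{b^2+2}$. The expected number of nongeneric ones among them is $o(1)$.*

*Proof:* **An obstruction to lifting.** For $\bar X\in\mathcal C_0$ and $\bar B\in\mathcal C$, take an antisymmetric integer lift $X$ and a hollow integer lift $B$. Then

$$
\operatorname{tr}(XAB)=\sum_{i<j}X_{ij}[A,B]_{ji}=\sum_{i<j}B_{ij}[X,A]_{ij}=\sum_{i<j}A_{ij}[B,X]_{ij}.
$$

All three commutators are even. Hence $\beta=\frac12\operatorname{tr}(XAB)\bmod2$ depends only on $(\bar X,\bar A,\bar B)$. It is linear in $\bar X$, and it vanishes if $\bar B$ is liftable. For every subspace $\mathcal C_1\subset\mathcal C_0$, therefore,

$$
1\{\bar B\text{ liftable}\}\le\mathbb E_{\bar X\in\mathcal C_1}(-1)^\beta. \tag{7}
$$

Condition on the orthogonal conjugacy class of $\bar A$. We may then fix a triple $(\bar X,\bar A,\bar B)$ and conjugate it by a uniform $O\in O_N(\mathbb F_2)$. This preserves ranks and genericity.

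The vectors $c=\operatorname{diag}(\bar X\bar A)$ and $c'=\operatorname{diag}(\bar X\bar B)$ are mapped to $Oc$ and $Oc'$. The map $\bar X\mapsto c$ is a bijection from $\mathcal C_0$ to $\mathcal W$. For all but two $\bar X$, the conjugated $c$ is thus balanced except with probability $2^{-0.7N}$.

**A switching.** Condition on the conjugated $c,c'$, with $c$ balanced. Choose a set of at least $N/40$ nodes where $c=0$ and another where $c=1$, with $c'$ constant on each. Let $\epsilon\in\mathbb F_2$ be the difference between these two values of $c'$.

In each set choose $t=\lfloor N^{0.8}\rfloor$ disjoint quadruples, with indicator vectors $u_1,\dots,u_t$ and $u'_1,\dots,u'_t$ respectively. For $\theta\in\{0,1\}^{t\times t}$ put

$$
Q=I+\sum_{\alpha,\alpha'}\theta_{\alpha\alpha'}\big(u_\alpha {u'_{\alpha'}}^{T}-u'_{\alpha'}u_\alpha^T\big).
$$

Then $Q^TQ\equiv I\pmod4$, and $\bar Q$ fixes $c$ and $c'$. Replacing $X,A,B$ by $QXQ^T,QAQ^T,QBQ^T$ preserves their trace product modulo 4. Removing the new, even diagonals of the last two matrices changes $\beta$ by
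$$
\tfrac12c\cdot\operatorname{diag}(QBQ^T)+\tfrac12c'\cdot\operatorname{diag}(QAQ^T).
$$
Write $Q^Te_i=e_i+y_i$, so that $\frac12(QBQ^T)_{ii}=e_i^TBy_i+\frac12y_i^TBy_i$. The vector $y_i$ is constant over each quadruple and zero elsewhere, so the quadratic terms cancel modulo 2. The same holds for $A$. The change in $\beta$ is thus $\sum\theta_{\alpha\alpha'}u_\alpha^TZu'_{\alpha'}$, where $Z=\bar B+\epsilon\bar A$. Averaging over $\theta$ gives

$$
|\mathbb E_O(-1)^\beta|\le\Pr(c\text{ unbalanced})+\Pr\big(c\text{ balanced},\ u_\alpha^TZu'_{\alpha'}=0\ \ \forall\alpha,\alpha'\big). \tag{8}
$$

To bound the last term, we undo the conjugation. Then $Z$ is fixed and the quadruples become a random frame. In a uniform frame, each new vector is uniform on $\mathcal S^\perp\setminus\mathcal S$, where $\mathcal S$ is spanned by $\mathbf 1$ and the previous vectors.

**High rank.** Suppose that $\bar B$ and $\bar B+\bar A$ both have rank at least $N^{0.7}$. By (2), the invariant subspace $\operatorname{Im}(Z+I)$ contains $\mathbf 1$. So $Z+I$ has rank at least $m\ge N^{0.7}$ as well. We take a union bound over the at most $4^N$ values of $(c,c')$. For each we use the first $r=\lfloor N^{0.6}\rfloor$ quadruples on each side, whose images form an unconditioned uniform frame.

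Expose $u_1,\dots,u_r$. Call step $\alpha$ bad if one of $u_\alpha,Zu_\alpha,(Z+I)u_\alpha$ lies in the span of $\mathbf 1$ and the earlier vectors $u_{\alpha'},Zu_{\alpha'}$. Each step is bad with conditional probability at most $3\cdot2^{4r+1-N^{0.7}}$. The probability of at least $r/4$ bad steps is therefore $2^{-\Omega(N^{1.3})}$.

Otherwise the final span has dimension at least $1+3r/2$. Each of the first $r/4$ vectors $u'_{\alpha'}$ is orthogonal to it with conditional probability at most $2^{1-r/4}$. The last term of (8) is thus at most $4^N2^{-\Omega(N^{1.2})}$. Using (7) with $\mathcal C_1=\mathcal C_0$ and $g\le N/2$,

$$
\Pr(\bar B\text{ liftable})\le3\cdot2^{-g}. \tag{9}
$$

**Low rank.** Adding $\bar A$ preserves liftability, so it remains to treat $0<\operatorname{rank}\bar B<N^{0.7}$. For such an element, with $\bar F=xh^2$, the factors of $\gamma$ not dividing $h$ have total degree less than $N^{0.7}$. There are thus at most $2^{b^2+\log^2N+N^{0.7}}$ such elements. For each, $\mathcal C_1=\{\bar X\in\mathcal C_0:\bar X\bar B=0\}$ has dimension at least $g-N^{0.7}$.

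For $\bar X\in\mathcal C_1$ we have $c'=0$ and $Z=\bar B$. Also $\mathbf 1\notin\operatorname{Im}\bar B$, because this invariant subspace has dimension less than $m$. After discarding a $2^{-\Omega(N)}$ fraction of $\mathcal C_1$, we may assume that $c\notin\operatorname{Im}\bar B+\langle\mathbf 1\rangle$.

Given the conjugated $c$, the tuple $(c,u_1,u_1',\dots,u_t,u_t')$ becomes a uniform frame extending the original $c$. As long as $\mathcal S\cap\operatorname{Im}\bar B=0$, the next vector is uniform modulo $\ker\bar B$, up to total variation error $2^{-N/2}$. It preserves that condition except with probability $2^{-N/2}$.

Two independent uniform vectors satisfy $u^T\bar Bu'=0$ with probability at most $5/8$. Hence (8) is at most $(5/8)^t+2^{-\Omega(N)}$. By (7), the expected number of liftable elements in this case is $2^{O(N^{0.7})-\Omega(N^{0.8})}=o(1)$.

Summing (9) over $\mathcal C$, and over its nongeneric elements, proves both claims. ∎

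## VI. Equidistribution of Closed-Walk Counts

The vector $\operatorname{diag}F(A)$ is a linear combination of closed-walk counts. We now bound its Fourier coefficients strongly enough to sum over $2^{O(N)}$ polynomials $F$.

**Proposition 3.** *Fix $\ell\ge3$. Let $F\in\mathbb Z[x]$ be such that $\bar F$ is generic and contains only odd powers of $x$. Uniformly in $F$, $c\in\mathbb Z^N$ and $\Theta\in\mathbb Z^{N\times N}$,*

$$
\left|\mathbb E\left[1_{\mathcal G}\,1\{\bar c\in\mathcal W^\perp\setminus\{0,\mathbf 1\}\}\ \mathrm e\!\left(\frac{\operatorname{tr}(D_cF(A))}{2^\ell}+\frac{\operatorname{tr}(\Theta A)}{2^{2\ell-3}}\right)\right]\right|\le2^{-\Omega(N^{1.1})}. \tag{10}
$$

Write $\Phi(\bar A)$ for the phase in (10), and put $k=\ell-1\ge2$ and $n=3k-2$. Although $F$ may have arbitrarily large degree, $n$ differences of $\Phi$ in suitable directions leave a multilinear form. We compute that form and bound its bias.

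### A. Auxiliary facts

The *bias* of a multilinear form $\mathcal T$ over $\mathbb F_2$ is $\mathbb E(-1)^{\mathcal T}$. It equals the probability that $\mathcal T$ vanishes identically in one argument when the others are random, so it is nonnegative. We use two results of Lovett [12, Lemma 2.1, Claim 3.2 and Theorem 1.5].

- **(B1)** If a function is affine in each argument and has top multilinear part $\mathcal T$, its average sign has modulus at most $\operatorname{bias}\mathcal T$. Consequently, restricting the arguments of $\mathcal T$ to subspaces cannot decrease its bias.
- **(B2)** $\operatorname{bias}(\mathcal T+\mathcal T')\ge\operatorname{bias}\mathcal T\cdot\operatorname{bias}\mathcal T'$.

The next lemma also follows from [13], [14].

**Lemma 2.** *Suppose that a form $\mathcal T$ of fixed order $a$ over $\mathbb F_2$ restricts, over the algebraic closure, to a diagonal form with $R$ nonzero terms. Then $\operatorname{bias}\mathcal T\le2^{-\Omega(R)}$.*

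*Proof:* The cone $\{(x_2,\dots,x_a):\mathcal T(\cdot,x_2,\dots,x_a)=0\}$ meets the restricting subspace in codimension at least $R$. So it has codimension at least $R$. It lies in a variety of codimension $R$ and degree at most $a^R$, cut out by $R$ general combinations of its equations. Its density of $\mathbb F_q$-points is therefore at most $(a/q)^R$.

Fix $q=2^j\ge2a$. The form $\operatorname{Tr}_{\mathbb F_q/\mathbb F_2}\mathcal T$ on $\mathbb F_q$-valued arguments then has bias at most $2^{-R}$. In a basis of $\mathbb F_q$, this form is a sum of at most $j^a$ copies of $\mathcal T$. Apply (B2). ∎

**Lemma 3.** *If $E$ is uniform in $\mathbb F_2^{h\times t}$ and $t=o(h)$, then $\Pr(E^TE=C)=(1+o(1))2^{-t(t+1)/2}$ uniformly over symmetric $C$.*

*Proof:* The characters correspond to quadratic forms on $\mathbb F_2^t$, summed over the rows of $E$. A nonzero form whose associated bilinear form vanishes is linear, so its Fourier coefficient is zero. At most $2^{2\rho t}$ forms have an associated bilinear form of rank $\rho>0$. Each has Fourier coefficient of modulus at most $2^{-\rho h/2}$. Their sum is $o(1)$. ∎

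### B. Differencing

Let $Y_1,\dots,Y_n$ be hollow matrices over $\mathbb F_2$ with columns in $\mathcal W$. An *arrangement* is a list $(X_1,H_1,X_2,\dots,H_{k-1},X_k)$ that uses each index $1,\dots,n$ exactly once. Each $X_j$ is a single direction, and each $H_j$ is the entrywise product of an unordered pair of directions. From each arrangement and its reversal we keep one.

**Lemma 4.** *The $n$-fold difference of $\Phi$ in the directions $Y_1,\dots,Y_n$ equals $\mathcal T/2$ modulo 1. Here, with $F_r$ the coefficient of $x^r$ and $|i|=i_1+\dots+i_{2k}$,*

$$
\mathcal T=\sum_{\text{arrangements}}\ \sum_{i_1,\dots,i_{2k}\ge0}\bar F_{2k-1+|i|}\operatorname{tr}\!\big(D_{\bar c}\,(\bar A^{i_1}X_1\bar A^{i_2})H_1\cdots H_{k-1}(\bar A^{i_{2k-1}}X_k\bar A^{i_{2k}})\big). \tag{11}
$$

*Proof:* For $\varepsilon\in\{0,1\}^n$, the integer matrix corresponding to $\bar A+\sum\varepsilon_jY_j$ is $\sum_{I\subset[n]}A_I\prod_{j\in I}\varepsilon_j$, where
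$$
A_\emptyset=A,\qquad A_I=(-2)^{|I|-1}\,\Sigma\circ Y_I\quad(I\ne\emptyset).
$$
Here $Y_I$ is the entrywise product of the $0/1$ matrices $Y_j$, $j\in I$, and $\Sigma$ is symmetric with odd off-diagonal entries. All $A_I$ are hollow. The term involving $\Theta$ contributes an integer to the difference, because $n-1\ge2\ell-3$. The difference of $\operatorname{tr}(D_cF(A))$ is

$$
\sum_rF_r\sum_{I_1\cup\dots\cup I_r=[n]}\operatorname{tr}(D_cA_{I_1}\cdots A_{I_r}), \tag{12}
$$

which we need modulo $2^{k+1}$.

Define a decreasing sequence of groups of integer matrices:

- $\mathcal F_0$ consists of the $Z$ for which $\bar Z$ and $\bar Z^T$ preserve $\mathcal W$.
- $\mathcal F_1$ consists of the $Z$ for which the rows and columns of $\bar Z$ lie in $\mathcal W$.
- $\mathcal F_2=2\mathbb Z^{N\times N}$, and $\mathcal F_{i+3}=2\mathcal F_i$.

Since $\mathcal W\subset\mathcal W^\perp$, a matrix belongs to $\mathcal F_0$ if its reduced rows, or its reduced columns, lie in $\mathcal W$. Elements of $\mathcal F_1$ have the form $WTW^T+2Y$, where $W$ lifts a basis of $\mathcal W$ and $W^TW$ is even. Multiplying out gives
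$$
\mathcal F_i\mathcal F_j\subset\mathcal F_{i+j},\qquad\mathcal F_1\mathcal F_1\subset\mathcal F_3,\qquad\mathcal F_2\mathcal F_2\subset\mathcal F_5.
$$
Moreover, $A_I\in\mathcal F_{|I|}$, and $A_I\in\mathcal F_{|I|+1}$ if $|I|\ge3$.

First consider a palindromic sequence $(I_1,\dots,I_r)$. For odd $r$ the product is $PA_IP^T$. For even $r$ it is $PP^T$, and we put $I=\emptyset$. In both cases $P\in\mathcal F_{n-|I|}$, so $P$ is divisible by $2^v$ with $v=\lfloor(n-|I|+1)/3\rfloor$. There is a further factor of 2, because $A_I$ is hollow in the first case and $F_r$ is even in the second. So the term is divisible by $2^{1+2v+\max(|I|-1,0)}$.

If $|I|\le2$, then $v\ge k-1$. If $|I|\ge3$, then $2v+|I|-1\ge2k-3+|I|/3$. In both cases the exponent is at least $2k-1\ge k+1$, so palindromic terms vanish.

Every other sequence has the same trace as its reversal. Hence its product matters only modulo $2^k$. The product lies in $\mathcal F_{n+1}=2^k\mathbb Z^{N\times N}$ unless the nonempty sets partition $[n]$ and alternate between sizes 1 and 2. Since $n=3k-2$, there must then be $k$ singletons and $k-1$ pairs. Dividing (12) by $2^k$ and reducing modulo 2 gives (11). ∎

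### C. Proof of Proposition 3

**Step 1: Choosing the directions.** For an irreducible factor $\psi$ of $\gamma$, form the matrix with columns $\bar A^i(\mu/\psi)(\bar A)\mathbf 1$, $0\le i<\deg\psi$. Let $E_0$ be this matrix for some $\psi\in\{\psi_1,\psi_2\}$, and put $d=\deg\psi$. Let $E_1,\dots,E_{4k-4}$ be these matrices for distinct factors with degrees in $[N^{0.8},N^{0.9}]$.

We have $\bar AE_i=E_iK_i$ for fixed companion matrices $K_i$. By invariance, the $o(N)$ columns of $E=(E_0,\dots,E_{4k-4})$ form a uniform frame.

With $\operatorname{sym}Z=Z+Z^T$, take the $n$ directions

$$
\begin{aligned}
Y_j&=E_0T_jE_0^T&&(j\le k),\\
Y_j'&=\operatorname{sym}(E_{4j-3}T_j'E_{4j-2}^T),\qquad Y_j''=\operatorname{sym}(E_{4j-1}T_j''E_{4j}^T)&&(j<k).
\end{aligned}
$$

Here the $T_j$ are uniform hollow matrices and the $T_j',T_j''$ are uniform matrices. Replace $\bar A^rE_i$ by $E_iK_i^r$ in (11). Then $\mathcal T$ becomes a fixed polynomial in $E$ and these $n$ matrices. It is linear in each of the $n$ matrices and in each $E_i$ with $i\ge1$. Let $\tau(E)\ge0$ be its bias for fixed $E$. This is defined even when $E$ is not a frame.

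The directions kill $\mathcal K$, so they preserve the sequence $(w_j)$. That sequence determines $E$ and both indicators in (10). By $n$ applications of Cauchy–Schwarz and Lemma 4,
$$
\big|\mathbb E[\mathrm e(\Phi)\mid(w_j)]\big|^{2^n}\le\tau(E).
$$

We may assume that $\bar c$ is balanced, since otherwise the expectation in (10) is zero. Call $E_0$ *good* if $E_0y$ and $E_0y+\bar c$ are balanced for every $y\ne0$. When both indicators equal one, $E_0$ is good unless $\bar c\in\operatorname{Im}E_0+\langle\mathbf 1\rangle$. This cannot happen for both $\psi_1$ and $\psi_2$. By Jensen's inequality, it suffices to prove for each choice of $\psi$ that

$$
\mathbb E\big[1\{E_0\text{ good}\}\,\tau(E)\big]\le2^{-\Omega(N^{1.1})}. \tag{13}
$$

If $E$ has $t$ columns, there are at least $\prod_{i<t}(2^{N-1-i}-2^{i+1})$ frames. By Lemma 3, they make up a $1-o(1)$ fraction of the solutions of $E^TE=0$. We may thus take $E$ uniform among all these solutions in (13).

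**Step 2: Forcing the pairing.** In (11), any two directions can be paired. We use the randomness of $E$ to remove all pairings except that of $Y_j'$ with $Y_j''$.

Condition on a good $E_0$. A nonzero $z\in\operatorname{Im}E_0$ has distance at least $N/20$ from each of $0,\mathbf 1,\bar c,\bar c+\mathbf 1$. So at least $N^2/800$ pairs of nodes have equal values of $\bar c$ and different values of $z$.

Draw $\lfloor N/4000\rfloor$ disjoint pairs with equal values of $\bar c$, one at a time and uniformly. Each is separated by $z$ with conditional probability at least $10^{-3}$. By Azuma's inequality and a union bound over $2^d$ vectors, there exist $2k-2$ disjoint families of such pairs with the following property: every nonzero $z\in\operatorname{Im}E_0$ separates at least $\kappa N$ pairs in each family, where $\kappa=\kappa(k)>0$. Fix these families.

Let $R_a$ consist of the vectors spanned by the pair indicators of family $a$ and orthogonal to all columns of $E$ and $D_{\bar c}E_0$. In the basis of pair indicators, the form $\Gamma_z(u,u')=z\cdot(u\circ u')$ is diagonal. Since $R_a$ imposes only $o(N)$ constraints,

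$$
\operatorname{rank}\big(\Gamma_z|_{R_a}\big)\ge\kappa N/2\qquad(0\ne z\in\operatorname{Im}E_0). \tag{14}
$$

Add to $E_i$, for $i\ge1$, a uniform matrix $\Delta_i$. Its columns lie in $R_{2j-1}$ if $i\in\{4j-3,4j-1\}$, and in $R_{2j}$ if $i\in\{4j-2,4j\}$. All inner products between pair indicators vanish. So these shifts preserve $E^TE=0$ and the spaces $R_a$, and they partition the possible $E$ into cosets. By (B1), on each coset we obtain an upper bound by replacing $E_i+\Delta_i$ with $\Delta_i$.

After this replacement, expand the factors of (11) into rank-one matrices. Each term becomes a product of one sum $\sum_p\bar c_py_py'_p$ and $2k-2$ triple sums $\sum_py_py'_py''_p$. Every direction contributes a vector to two different sums. Two directions share both sums only if they form one of the pairs $H_j$.

The vectors of $Y_j$ lie in $\operatorname{Im}E_0$. Each of $Y_j',Y_j''$ contributes one vector from $R_{2j-1}$ and one from $R_{2j}$.

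The sum involving $\bar c$ vanishes if it contains a vector from some $R_a$. This is because $\bar c$ is constant on the pairs and $R_a$ is orthogonal to the columns of $D_{\bar c}E_0$. A triple sum vanishes if it contains vectors from two different $R_a$, because their supports are disjoint. There are $2k-2$ families and $2k-2$ triple sums. In a nonzero term, each family therefore occupies exactly one triple sum, which forces $Y_j'$ to pair with $Y_j''$.

Put $G_j=E_0^T(Y_j'\circ Y_j'')E_0$, $C=E_0^TD_{\bar c}E_0$ and $K=K_0$. What remains is the $2k$-linear form

$$
\mathcal H=\sum_{\pi,\pi'}\sum_i\bar F_{2k-1+|i|}\operatorname{tr}\!\big(C\,K^{i_1}T_{\pi(1)}(K^{i_2})^T\,G_{\pi'(1)}\cdots G_{\pi'(k-1)}\,K^{i_{2k-1}}T_{\pi(k)}(K^{i_{2k}})^T\big). \tag{15}
$$

Here $\pi,\pi'$ range over orderings of the $T_j$ and the $G_j$, up to simultaneous reversal. On each coset the $G_j$ are independent hollow matrices, also independent of $T_1,\dots,T_k$.

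**Step 3: Replacing each $G_j$ by a uniform matrix.** We claim that every nonzero linear functional of $G_j$ has bias $2^{-\Omega(N^{1.1})}$. Take $j=1$. By disjointness of supports, the functional has the form

$$
\sum_{p,q}L_{pq}\,(\Delta_1T_1'\Delta_2^T)_{pq}\,(\Delta_3T_1''\Delta_4^T)_{pq}, \tag{16}
$$

where $L=E_0L_0E_0^T$ and $L_0\ne0$ is hollow. Since $E_0$ is injective, $L\ne0$.

Fix $0\ne z\in\operatorname{Im}L$ and put $r=\lfloor N^{0.3}\rfloor$. Choose $u_i,u_i'\in R_1$ successively, for $i\le r$, such that
$$
\Gamma_z(u_i,u_i')=1,\qquad E_0^T(u_i\circ u'_{i'})=0\quad(i\ne i').
$$
This is possible by (14), because each choice is subject to at most $rd=o(N)$ linear constraints. The vectors $z_i=L(u_i\circ u_i')$ are then nonzero elements of $\operatorname{Im}E_0$.

By (B1), we may restrict to $\Delta_1=[u_1\cdots u_r]P$ and $\Delta_3=[u_1'\cdots u_r']P'$, with $P,P'$ uniform. Let $v_i$ and $v_i'$ be the rows of $PT_1'\Delta_2^T$ and $P'T_1''\Delta_4^T$. Then (16) equals $\sum_i\Gamma_{z_i}(v_i,v_i')$. By (14), this bilinear form on $R_2^r\times R_2^r$ has rank at least $\kappa rN/2$.

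Each row of $PT_1'$ lies in the span of the earlier rows with conditional probability at most $2^{r+1-N^{0.8}}$. The same holds for $P'T_1''$. So, except with probability $2^{-\Omega(rN^{0.8})}$, both matrices have rank at least $(1-\kappa/8)r$.

In that case $(v_i)$ and $(v_i')$ are independent and uniform on subspaces of codimension at most $\kappa rN/8$. The conditional bias is then at most $2^{-\kappa rN/4}$. This proves the claim.

Since $\mathcal H$ is linear in each $G_j$, we may replace the $G_j$ one by one with uniform hollow matrices, at total cost $2^{-\Omega(N^{1.1})}$. The resulting average is a nonnegative function of $C$ alone, so we can drop the condition that $E_0$ is good.

Apply Lemma 3 separately to the rows of $E$ inside and outside the support of $\bar c$. Given $E^TE=0$, it shows that $C$ has density $1+o(1)$ relative to a uniform symmetric matrix. Thus the left side of (13) is at most
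$$
O(\operatorname{bias}\mathcal H)+2^{-\Omega(N^{1.1})},
$$
where all $2k$ arguments of $\mathcal H$ are now independent and uniform.

**Step 4: A large diagonal in $\mathcal H$.** Over the algebraic closure, diagonalize $K$. The arguments of $\mathcal H$ change by congruences, which preserve hollowness in characteristic 2. Their entries are now indexed by pairs of roots of $\psi$.

Choose $2k$ disjoint sets of roots, called layers. Restrict $T_j$ to entries between layers $2j-1$ and $2j$, restrict $G_j$ to entries between layers $2j$ and $2j+1$, and restrict $C$ to entries between layers $2k$ and 1. Exactly one ordering in (15) survives. The restricted form is

$$
\sum_{\lambda_1,\dots,\lambda_{2k}}\bar F[\lambda_1,\dots,\lambda_{2k}]\ \xi_{\lambda_1\lambda_2}\xi_{\lambda_2\lambda_3}\cdots\xi_{\lambda_{2k}\lambda_1}. \tag{17}
$$

Here $\lambda_j$ ranges over layer $j$, the $\xi$ are free variables, and
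$$
\bar F[\lambda_1,\dots,\lambda_{2k}]=\sum_i\bar F_{2k-1+|i|}\prod_j\lambda_j^{i_j}
$$
is the divided difference of $\bar F$.

This coefficient is nonzero for at least half of all tuples of distinct roots. To see this, let $f$ be the polynomial of degree at most $2k-2$ interpolating $\bar F$ at the first $2k-1$ roots. The coefficient vanishes exactly when $f(\lambda_{2k})=\bar F(\lambda_{2k})$. Suppose that $f=\bar F$ at more than $(d+2k-2)/2$ roots. Then $f$ and its Frobenius conjugate agree at more than $2k-2$ points, so $f\in\mathbb F_2[x]$. It follows that $\psi\mid\bar F-f$, contradicting genericity. Hence at most half of the remaining choices of $\lambda_{2k}$ give zero.

Label each layer by $[2kM]^{20}$, where $M=\Theta(d^{1/20})$ satisfies $2k(2kM)^{20}\le d$. Some Euclidean sphere centered at the origin contains a set $\mathcal S\subset[M]^{20}$ of at least $M^{18}/20$ points. Keep only the variables on the cycles
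$$
(y,\ y+\sigma,\ \dots,\ y+(2k-1)\sigma),\qquad y\in[M]^{20},\ \sigma\in\mathcal S.
$$
These cycles are edge-disjoint. Any cycle through the layers that uses retained edges satisfies $\sigma_1+\dots+\sigma_{2k-1}=(2k-1)\sigma$, with all these vectors in $\mathcal S$. By strict convexity they are equal, so the cycle is one of those listed. Hence (17) has become diagonal.

Assigning roots to labels at random shows that we can make at least $M^{38}/40$ of its coefficients nonzero. This number is $\Omega(d^{1.9})=\Omega(N^{1.14})$. Lemma 2 gives $\operatorname{bias}\mathcal H\le2^{-\Omega(N^{1.14})}$, which proves (13) and the proposition. ∎

## VII. Proof of Theorem 1

For $\ell\ge2$ put $j_\ell=\max(\ell,2\ell-3)$. Let $\mathcal B_\ell$ be the group of matrices (4) modulo $2^\ell$ for which $Z$ lifts to a symmetric solution of $\Lambda Z\equiv Z\Lambda^T\pmod{2^{j_\ell}}$. It contains the reductions of all symmetric matrices that commute with $A$ exactly.

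Reduction maps $\mathcal B_\ell$ into $\mathcal B_{\ell-1}$, with fibers of size at most $2^{2g+b(b+1)/2}\le2^{N+b^2}$. On $\mathcal E_s$, and for $\ell\ge s+3$, the fibers have size at most $2^N$. Indeed, then $j_\ell\ge\ell+s$. By the Smith normal form, every admissible $Z$ is the reduction of an exact solution, and the exact solutions form a direct summand of rank $b$.

Let $\mathcal B_\ell^*$ consist of the $B\in\mathcal B_\ell$ for which $\bar B$ is a generic element of $\mathcal C$. Let $\nu_\ell$ count those with $\operatorname{diag}B\equiv0\pmod{2^\ell}$. A liftable $\bar B$ has at most $|\mathcal C|$ hollow commuting lifts modulo 4. Proposition 2 therefore gives

$$
\mathbb E\,\nu_2\le2^{g+2b^2+2}. \tag{18}
$$

For $\ell\ge3$, Fourier inversion gives

$$
\nu_\ell=2^{-\ell N}\sum_{c\bmod2^\ell}\ \sum_{B\in\mathcal B_\ell^*}\mathrm e\big(c\cdot\operatorname{diag}B/2^\ell\big). \tag{19}
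$$

We divide the frequencies into three classes.

**(i) $\bar c\in\{0,\mathbf 1\}$.** Summing over the lifts of $\bar c$ forces $\operatorname{diag}B\equiv0\pmod{2^{\ell-1}}$. These frequencies contribute at most $2\cdot2^{-N}\nu_{\ell-1}$ times the fiber size.

**(ii) Other $\bar c$ outside $\mathcal W^\perp$.** The set $\mathcal B_\ell^*$ is invariant under adding $2^{\ell-1}h_1(A)^2\Pi$. By (5), one such shift negates every summand. The inner sum is zero.

**(iii) $\bar c\in\mathcal W^\perp\setminus\{0,\mathbf 1\}$.** Split the expectation according to the value $(U_0,\Lambda_0)$ of $(U,\Lambda)$ modulo $2^{2\ell-3}$. Given $\mu$, a value that can occur does occur exactly when $AU_0\equiv U_0\Lambda_0$. Indeed, $\gamma(\Lambda_0)$ is invertible, so this congruence makes $U_0$ a basis of the second summand, and the normalization identifies it with $U$.

The indicator of this congruence is an average of characters $\mathrm e(\operatorname{tr}(\Theta A)/2^{2\ell-3})$, multiplied by constants of modulus one. The pair $(U_0,\Lambda_0)$ determines the admissible $Z$ and the matrices $UZU^T$ modulo $2^\ell$. If $\ell\ge s+3$, it also determines whether $\mathcal E_s$ holds.

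The admissible $F$ depend only on $\mu$. By (3), $F(A)\Pi$ is congruent to the fixed polynomial $F(1-\gamma^M)$ evaluated at $A$. The reduction of this polynomial is generic and, as $M$ is even, contains only odd powers. So Proposition 3 applies to each of the $2^{O(N)}$ choices of $(U_0,\Lambda_0,Z,F)$. The total expected contribution on $\mathcal G$ is $o(1)$. The same holds on $\mathcal G\cap\mathcal E_s$ when $\ell\ge s+3$.

Combining the three classes gives

$$
\begin{aligned}
\mathbb E[1_{\mathcal G}\nu_\ell]&\le2^{b^2+1}\,\mathbb E[1_{\mathcal G}\nu_{\ell-1}]+o(1)&&(\ell\ge3),\\
\mathbb E[1_{\mathcal G\cap\mathcal E_s}\nu_\ell]&\le2\,\mathbb E[1_{\mathcal G\cap\mathcal E_s}\nu_{\ell-1}]+o(1)&&(\ell\ge s+3).
\end{aligned}
$$

Together with (18), this yields a constant $C(b_0,s)$, independent of $\ell$, such that

$$
\mathbb E[1_{\mathcal G\cap\mathcal E_s}\nu_\ell]\le C(b_0,s)\,2^{g+\ell}+o(1). \tag{20}
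$$

Now suppose that the conclusion of Theorem 1 fails for $A$. The hollow integer matrices commuting with $A$ then form a lattice of rank at least two, which is a direct summand of the lattice of all integer matrices. It therefore contains a matrix $B$ with $\bar B\notin\{0,\bar A\}$. This $\bar B$ is liftable. By Proposition 2, it is generic outside an event of probability $o(1)$.

When $\bar B$ is generic, $\nu_\ell$ counts all the matrices
$$
B+2(\alpha A+\alpha'B)+2^{\ell-1}Ah(A)^2\Pi,\qquad0\le\alpha,\alpha'<2^{\ell-2},\quad h\in\mathbb F_2[x]/(\gamma).
$$
They are distinct modulo $2^\ell$, so $\nu_\ell\ge4^{\ell-2}2^g$.

Apply Markov's inequality to (20), average over $\mu$, and use Lemma 1. We obtain

$$
\Pr(\text{failure})\le\Pr(b>b_0)+\Pr\big(\mathcal G\cap\{b\le b_0\}\setminus\mathcal E_s\big)+16\,C(b_0,s)\,2^{-\ell}+o(1).
$$

Let $N$, $\ell$, $s$ and $b_0$ tend to infinity, in that order. By Proposition 1 and Lemma 1b), the right side tends to zero. ∎

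## VIII. Conclusions

For almost every graph, the eigenvectors and the absence of self-loops determine the adjacency matrix up to scale. This proves the uniqueness observed in [1] at edge probability $1/2$, and confirms the observation of [5] on the average mixing matrix. With exact and complete templates, the objective and the sign constraints in (1) are then unnecessary.

The proof needs $\bar A$ to be uniform, so it does not cover $G(N,p)$ with $p\ne1/2$ or the normalized Laplacian. It gives no explicit rate for the failure probability. It also gives no useful lower bound on the smallest nonzero singular value of $V\circ V$, which governs the sensitivity of the estimator in Theorem 2c) to noise.
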